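\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hm}{\widehat{\mu}_N}
\newcommand{\tm}{\widetilde{\mu}}

\title[The cost of bias correction]{On the cost of bias correction after a group sequential trial with normal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a group sequential trial the sample average is biased, and one may either accept the bias or correct it. We determine what correction costs, for normal outcomes with known variance. The loss is the squared error multiplied by the realized sample size, and the risk is its largest expectation over all means. Fix the interim analyses and their continuation intervals, and let the maximal sample size $m$ grow. The risk of the sample average stays bounded, while that of the usual Rao--Blackwell unbiased estimator has order $m$. We prove that the smallest risk of an unbiased estimator has exact order $\log m$ if the last continuation interval is bounded, and $(\log m)^{3/2}$ if it is a half-line. If a small bias $\varepsilon$ is tolerated, the same orders hold with $\min(m,\varepsilon^{-2})$ in place of $m$. For one interim analysis, we find the transition from probit to deterministic stopping, and we characterize the rules for which unbiasedness has bounded cost. Finally, if a trial with at most $R$ equal groups stops at the first positive sum, then the smallest risk of an unbiased estimator is $R^{1/4}$ up to a logarithmic factor, whereas the risk of the sample average is at most $3$.
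\end{abstract}

\maketitle

\section{Introduction}

When the length of a trial depends on its outcomes, the sample average is in general biased. There are two responses. The first is to remove the bias, approximately (\cite{W86}) or exactly (\cite{EF90}); see \cite{RCD23} for a review. The second is to keep the sample average, because its bias is small and it behaves well in other respects (\cite{MKA14}). In support of the second view, Berckmoes and Molenberghs \cite{BM16} studied the standardized error $\sqrt{N}(\hm-\mu)$, with $N$ the realized sample size, in a two-stage trial. They proved that it is asymptotically normal under a probit stopping rule, and also under a deterministic rule unless the mean equals the cut-off. Trials with several interim analyses were treated in \cite{BIM18,BIM20}.

To choose between these responses, one needs to know how much precision the best possible correction sacrifices. Completeness arguments do not answer this. Liu and Hall \cite{LH99} showed that the sufficient statistic is incomplete, that there are infinitely many unbiased estimators, and that none has uniformly minimal variance. The Rao--Blackwell estimator of \cite{EF90} has minimal variance in the smaller class of truncation-adaptable unbiased estimators. An information bound for the mean squared error is given in \cite{TF22}, and \cite{BIM18b} shows that one particular conditional correction has infinite mean absolute error. We know of no earlier result giving the order of the best precision, relative to the realized sample size, that is compatible with a given bias.

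This is the problem addressed here. We take $N(\mu,1)$ outcomes and judge an estimator $\tm$ by $\sup_\mu \E_\mu[N(\tm-\mu)^2]$, the worst-case second moment of the standardized error. Risks normalized by the realized sample size are also used in \cite{SRR21,KG20}. Some normalization is needed, because the average of the first $n_1$ outcomes is unbiased and has mean squared error $1/n_1$, although it discards everything after the first analysis.

For deterministic rules with fixed interim analyses and continuation intervals, we obtain matching upper and lower bounds as the maximal size $m$ grows. The Rao--Blackwell estimator has risk of order $m$, and we construct exactly unbiased estimators whose risk is of order $\log m$ or $(\log m)^{3/2}$. No unbiased estimator achieves a smaller order, and no estimators with bounded risk have a bias that tends uniformly to zero. With one analysis and a fixed probit rule, the cost of unbiasedness is bounded. If the deterministic rule of \cite{BM16} is applied after each of many equal groups, the cost is polynomial in the number of groups.

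The lower bounds rest on a duality argument of the kind introduced by Barankin \cite{B49}. Their qualitative content is akin to the principle of Doss and Sethuraman \cite{DS89}, by which bias reduction has unbounded cost when no unbiased estimator exists. The rates come from extremal problems for polynomials and entire functions at an endpoint of the stopping region.

Section~\ref{framework} describes the framework and Section~\ref{main} states the results. Section~\ref{example} displays the new estimator in the simplest case, and Section~\ref{discussion} discusses scope and limitations. The proofs are in the appendices.

\section{Formal framework}\label{framework}

Let $X_1,X_2,\ldots$ be independent with law $N(\mu,1)$, and put $K_n=X_1+\cdots+X_n$. Interim analyses take place at sample sizes $n_1<\cdots<n_J$, and the maximal sample size is $n_{J+1}=m>n_J$. Write $Y_j=K_{n_j}/n_j$. A stopping rule consists of Borel maps $\psi_1,\ldots,\psi_J:\R\to[0,1]$, together with $\psi_{J+1}=1$. The sample size $N$ is the first $n_j$ with $\xi_j\le\psi_j(Y_j)$, where the $\xi_j$ are independent, uniform on $(0,1)$, and independent of the outcomes. The sample average is $\hm=K_N/N$.

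We write $\Phi$ for the standard normal distribution function, $\phi_s$ for the $N(0,s)$ density, and $T_s\nu$ for the convolution of $\phi_s$ with a function or measure $\nu$. The probabilistic and deterministic rules of \cite{BM16} correspond to $J=1$ and
\begin{equation}\label{eq:probit}
\psi_1(y)=\Phi(\alpha+\beta y)\quad(0\le\beta<\infty),\qquad \psi_1(y)=1_{\{y>0\}}\quad(\beta=\infty).
\end{equation}

An estimator $\tm$ is a measurable function of $(N,X_1,\ldots,X_N)$, and may depend on the design. Its risk and its maximal standardized bias are
$$\Risk(\tm)=\sup_{\mu\in\R}\E_\mu\left[N(\tm-\mu)^2\right],\qquad B(\tm)=\sqrt{n_1}\,\sup_{\mu\in\R}\left|\E_\mu[\tm]-\mu\right|.$$
Every estimator has $\Risk(\tm)\ge1$. Indeed, under a $N(0,t)$ prior the posterior variance is $1/(N+1/t)$, so the Bayes risk tends to $1$ as $t\to\infty$. On the other hand, $N(\hm-\mu)^2\le\sum_jn_j(Y_j-\mu)^2$, whence
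\begin{equation}\label{eq:meanrisk}
\Risk(\hm)\le J+1 .
\end{equation}
The unbiased estimator of \cite{EF90} is $\tm_{RB}=\E[Y_1\mid N,\hm]$.

For $0\le\varepsilon\le1$, define
$$U(\varepsilon)=\inf\left\{\Risk(\tm):B(\tm)\le\varepsilon\right\},\qquad \Lambda=\min\left(\sqrt{m/n_1},\,1/\varepsilon\right),$$
with $1/0=\infty$. Thus $U(0)$ is the minimax risk among all unbiased estimators.

\section{Statement of the main results}\label{main}

The first theorem concerns trials that continue as long as the running average lies between given boundaries. The cost of correction is governed by the shape of the last continuation interval.

\begin{thm}\label{thm:boundaries}
Fix $J\ge1$, the sample sizes $n_1,\ldots,n_J$, and intervals $I_1,\ldots,I_J\ne\R$ with non-empty interior. Let $\psi_j=1_{\R\setminus I_j}$, and put
$$\gamma=\begin{cases}1&\text{if $I_J$ is bounded,}\\ 3/2&\text{if $I_J$ is a half-line.}\end{cases}$$
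There are positive constants $c,C,\Lambda_0$, not depending on $m$ or $\varepsilon$, such that, whenever $\Lambda\ge\Lambda_0$,
\begin{equation}\label{eq:main}
c(\log\Lambda)^\gamma\le U(\varepsilon)\le C(\log\Lambda)^\gamma .
\end{equation}
In particular, $U(0)$ has exact order $(\log m)^\gamma$ as $m\to\infty$. By contrast, $cm\le\Risk(\tm_{RB})\le Cm$.
\end{thm}

The second theorem shows how randomization of the stopping decision lowers the cost.

\begin{thm}\label{thm:onelook}
Let $J=1$ and $n_1=n$.

{\rm(a)} For the rules (\ref{eq:probit}), there are absolute constants $c,C>0$ such that, for all $\alpha\in\R$, $\beta\in[0,\infty]$, $m>n$ and $\varepsilon\in[0,1]$,
$$c\le\frac{U(\varepsilon)}{1+\min\left(\beta/\sqrt n,\,(\log\Lambda)^{3/2}\right)}\le C .$$

{\rm(b)} Fix $n$ and an arbitrary Borel map $\psi_1:\R\to[0,1]$. Then $U(0)$ stays bounded as $m\to\infty$ if and only if $\psi_1$ agrees almost everywhere with a locally absolutely continuous function $\psi$ satisfying
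\begin{equation}\label{eq:fisher}
\sup_{x\in\R}\int_x^{x+1}\frac{\psi'(y)^2}{\psi(y)}\,dy<\infty ,
\end{equation}
the integrand being $0$ where $\psi=0$.
\end{thm}

In the third theorem the number of analyses is unrestricted.

\begin{thm}\label{thm:many}
Let $R\ge2$ be an integer, $J=R-1$, $n_j=jn$ and $m=Rn$. Suppose that the trial stops at the first interim analysis with $K_{jn}>0$. Then $\Risk(\hm)\le3$. There are absolute constants $c,C,\Lambda_0>0$ such that, whenever $\Lambda\ge\Lambda_0$,
$$c\sqrt\Lambda\le U(\varepsilon)\le C\sqrt\Lambda\,(\log\Lambda)^{3/2}.$$
In particular, $U(0)=R^{1/4+o(1)}$ as $R\to\infty$.
\end{thm}

Theorems~\ref{thm:boundaries} and~\ref{thm:onelook} are proved in Appendix~\ref{appA}, and Theorem~\ref{thm:many} in Appendix~\ref{appB}.

\section{An explicit estimator}\label{example}

Consider the deterministic rule in (\ref{eq:probit}), in units where $n_1=1$, and put $\sigma=1-1/m$. The bias of the sample average is $\sigma T_1\delta_0(\mu)$, where $\delta_0$ is the point mass at the cut-off. For every bounded function $g$ that vanishes on $(-\infty,0]$, the estimator
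$$\tm_g=\begin{cases}Y_1-\sigma g(Y_1)&\text{if }N=1,\\[1mm]
Y_2-\sigma\,\dfrac{T_\sigma(\delta_0-g)(Y_2)}{\Phi(-Y_2/\sqrt\sigma)}&\text{if }N=m,\end{cases}$$
is unbiased, by (\ref{eq:law}) below. The choice $g=0$ gives $\tm_{RB}$. It puts the whole correction on the long trials, where errors are most expensive.

We instead take for $g$ a polynomial of degree $k$ times a Gaussian weight on $(0,\infty)$, with the same moments as $\delta_0$ up to order $k$. The correction on $\{N=m\}$ is then exponentially small in $k$, in mean square. The correction on $\{N=1\}$ has second moment $O(k^{3/2})$. A degree proportional to $\log m$ attains the order in Theorem~\ref{thm:boundaries}.

\section{Discussion}\label{discussion}

The results lend support to both responses described in the introduction. In the deterministic designs of Theorems~\ref{thm:boundaries} and~\ref{thm:many}, the sample average is minimax up to a constant factor, and this property is lost by every correction that drives the maximal standardized bias to zero as $m/n_1\to\infty$. At the same time, a requirement of exact unbiasedness need not be as expensive as the standard estimator suggests. In Theorem~\ref{thm:boundaries}, the freedom that comes from incompleteness reduces the cost from linear to polylogarithmic. The improved estimator uses the planned maximal size even when the trial stops early, which is why it lies outside the class considered in \cite{LH99}.

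Theorem~\ref{thm:onelook} gives a quantitative meaning to the distinction between probabilistic and deterministic stopping. With one analysis, the dividing line is the information condition (\ref{eq:fisher}). A probit rule is as costly as the deterministic one once $\beta/\sqrt n$ reaches the order $(\log\Lambda)^{3/2}$.

Our statements concern orders of magnitude. The constants have not been optimized, and we do not claim that $\tm_g$ improves on $\tm_{RB}$ for moderate $m/n_1$, or for unweighted squared error. We have not determined whether the logarithmic factor in Theorem~\ref{thm:many} is needed. Sharp constants and non-normal outcomes also remain open.

\appendix

\section{Proofs of Theorems \ref{thm:boundaries} and \ref{thm:onelook}}\label{appA}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on what is kept fixed in the statement being proved. For a statistic $W$, put $\|W\|=\sup_\mu\E_\mu[NW^2]^{1/2}$. By Minkowski's inequality,
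\begin{equation}\label{eq:triangle}
\left|\Risk(\tm)^{1/2}-\|\tm-\hm\|\right|\le\Risk(\hm)^{1/2}.
\end{equation}

The pair $(N,\hm)$ is sufficient. Conditioning on it preserves bias and does not increase risk. Hence only the joint law of $Y_1,\ldots,Y_{J+1}$ matters, and this law makes sense for real sample sizes $n_j\ge1$, which we allow. Dividing all sample sizes by $n_1$ and multiplying all means by $\sqrt{n_1}$ leaves $\Risk$, $B$ and $\Lambda$ unchanged. So do translation and reflection.

Put $s_j=1/n_j-1/n_{j+1}$ and $\sigma_j=1/n_j-1/m$. The differences $Y_j-Y_{j+1}$ have laws $N(0,s_j)$, and are independent of each other and of $Y_{J+1}$. Therefore
$$v_j(y)=\PP[N\ge n_j\mid Y_j=y],\qquad p_j(y)=\PP[N=n_j\mid Y_j=y]$$
do not depend on $\mu$. They satisfy $v_1=1$, $v_{j+1}=T_{s_j}((1-\psi_j)v_j)$ and $p_j=\psi_jv_j$. Moreover,
\begin{equation}\label{eq:law}
\begin{aligned}
\E_\mu[g(Y_j);N=n_j]&=T_{1/n_j}(p_jg)(\mu),\\
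\E_\mu[g(Y_j);N\ge n_j]&=T_{1/n_j}(v_jg)(\mu).
\end{aligned}
\end{equation}
We need five lemmas. The first is a well-known identity.

\begin{lem}\label{lem:bias}
The bias $b(\mu)=\E_\mu[\hm]-\mu$ equals $\sum_{j=1}^J\sigma_j(T_{1/n_j}p_j)'(\mu)$.
\end{lem}

\begin{proof}
Differentiating the normal density gives $\E_\mu[Y_j-\mu;N=n_j]=n_j^{-1}(T_{1/n_j}p_j)'(\mu)$. Sum over $j\le J+1$, and subtract $1/m$ times the derivative of the identity $\sum_{j\le J+1}T_{1/n_j}p_j=1$.
\end{proof}

In the next two lemmas, fix $\lambda>0$ and an interval $I\ne\R$ with non-empty interior. For $k\ge1$, let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with
$$\int_{\R\setminus I}P(x)^2e^{-\lambda x^2}dx\le1 .$$

\begin{lem}\label{lem:poly}
Every $P\in\mathcal P_k$ satisfies $P^2\le Ck^{3/2}$ on $\partial I$. If $I$ is bounded, then $P^2\le Ck$ on $\partial I$ and $P^2\le e^{C\sqrt k}$ on $I$.
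\end{lem}

\begin{proof}
We follow Freud's device of replacing the weight by a polynomial (see \cite{N86}). Let $Q$ have degree at most $d$, and let $S$ be an interval of length $l$. Expansion in Legendre polynomials and Chebyshev's extremal inequality give, respectively,
\begin{equation}\label{eq:classical}
\sup_SQ^2\le\frac{(d+1)^2}{l}\int_SQ^2,\qquad |Q(u)|\le e^{2d\sqrt{\operatorname{dist}(u,S)/l}}\,\sup_S|Q| .
\end{equation}
Norms on a finite-dimensional space being equivalent, we may assume that $k$ is large.

If $I$ is a half-line, let $x_0$ be its endpoint and put $E(x)=e^{-\lambda x^2/2}$. If $I$ has endpoints $x_0\pm h$, put
$$E(x)=e^{-\lambda x^2/2}\,\frac{\sin((x-x_0)/h)}{(x-x_0)/h}.$$
In both cases $E$ is entire and $|E(z)|\le Ce^{C|z|^2}$. Let $E_k$ be its Taylor polynomial at $x_0$ of degree $C_1k$, with $C_1$ a large fixed integer. Cauchy's estimates on the circle $|z-x_0|=2\sqrt k$ give, for real $x$ with $|x-x_0|\le\sqrt k$,
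$$|E(x)-E_k(x)|\le Ce^{Ck}2^{-C_1k}\le k^{-1}e^{-\lambda x^2/2}.$$
Thus $E_k\ge c$ on $\partial I$, and on $\overline I$ if $I$ is bounded. The polynomial $Q(t)=(PE_k)(x_0+t)$ has degree at most $Ck$.

For a half-line, $Q^2$ has integral at most $4$ over an interval of length $\sqrt k$ with endpoint $0$. By (\ref{eq:classical}), $Q(0)^2\le Ck^{3/2}$.

For bounded $I$, write $Q(t)=Q_0(t^2)+tQ_1(t^2)$. The decay of the sine factor yields
$$\int_{h^2}^k\left(u^{1/2}Q_0(u)^2+u^{3/2}Q_1(u)^2\right)du=\int_{h<|t|<\sqrt k}t^2Q(t)^2dt\le C .$$
By (\ref{eq:classical}), $Q_0^2$ and $Q_1^2$ are at most $Ck$ on $[h^2,k]$, and at most $e^{C\sqrt k}$ on $[0,h^2]$. The claims follow.
\end{proof}

Let $\nu$ be a finite signed measure carried by $\partial I$, or by $\overline I$ if $I$ is bounded. Put
$$M_k(\nu)=|\nu|(\R)+\sup_{P\in\mathcal P_k}\left|\int P\,d\nu\right| .$$

\begin{lem}\label{lem:sweep}
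There is a function $g$, vanishing on $I$, such that $\int g^2e^{\lambda x^2}dx\le M_k(\nu)^2$ and, for all $s\ge32/\lambda$ and $y\in\R$,
$$|T_s(\nu-g)(y)|\le C2^{-k}M_k(\nu)\,e^{-y^2/(3s)} .$$
\end{lem}

\begin{proof}
On the polynomials of degree at most $k$, represent $P\mapsto\int P\,d\nu$ as the inner product with a polynomial $P_\nu$ in $L^2(\R\setminus I,e^{-\lambda x^2}dx)$. Put $g=P_\nu e^{-\lambda x^2}1_{\R\setminus I}$. The first inequality is immediate. The measure $\nu-g$ has vanishing moments up to order $k$, and the Cauchy--Schwarz inequality gives $\int e^{\lambda x^2/4}d|\nu-g|\le CM_k(\nu)$.

For complex $t$ with $|t|\le2$,
$$\operatorname{Re}(y-tx)^2\ge y^2-4|xy|-4x^2\ge\tfrac23y^2-16x^2 .$$
Since $8/s\le\lambda/4$, the function $\Psi(t)=\int\phi_s(y-tx)\,d(\nu-g)(x)$ is holomorphic for $|t|<2$, and bounded there by $CM_k(\nu)e^{-y^2/(3s)}$. It vanishes to order $k+1$ at $0$. The Schwarz lemma now bounds $\Psi(1)$ as claimed.
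\end{proof}

For a function $f$ on $\R$, put $[f]=\sum_{i\in\mathbb Z}\|f\|_{L^2[i,i+1]}$. We shall use that $[f]\le\|f\|_1+\|f'\|_1$ for smooth $f$, and that, for $\kappa\ge1$,
\begin{equation}\label{eq:amalgam}
|f(x)|\le C(1+\kappa|x|)^{-2}\text{ for all }x\quad\Longrightarrow\quad[f]\le C\kappa^{-1/2}.
\end{equation}

\begin{lem}\label{lem:dual}
Let $B(\tm)\le\varepsilon$ and $A=\|\tm-\hm\|<\infty$. Let $w:\R\to\mathbb C$ be integrable, and put $f_j=T_{1/n_j}w$. Then, with $C$ depending only on $n_1,\ldots,n_J$,
$$\left|\sum_{j=1}^J\sigma_j\int p_jf_j'\right|\le CA\sum_{j=1}^J\left[\sqrt{p_j}\,f_j\right]+\frac{A+1}{\Lambda}\,\|w\|_1 .$$
\end{lem}

\begin{proof}
Put $a_j(y)=\E[\tm-\hm\mid N=n_j,Y_j=y]$. By Jensen's inequality and (\ref{eq:law}), $T_{1/n_j}(p_ja_j^2)\le A^2/n_j$ everywhere. Hence
\begin{equation}\label{eq:local}
\int_x^{x+1}p_ja_j^2\le CA^2\qquad(x\in\R,\ j\le J).
\end{equation}
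Also, $|\E_\mu[\tm-\hm;N=m]|\le A/\sqrt m$. The bias constraint therefore gives
\begin{equation}\label{eq:constraint}
\left|b(\mu)+\sum_{j=1}^JT_{1/n_j}(p_ja_j)(\mu)\right|\le\frac A{\sqrt m}+\frac\varepsilon{\sqrt{n_1}}\le\frac{A+1}\Lambda .
\end{equation}
Integrate the expression inside the absolute value against $w$. By Lemma~\ref{lem:bias}, $\int bw=-\sum_j\sigma_j\int p_jf_j'$. The other terms are $\int p_ja_jf_j$. These are bounded by (\ref{eq:local}) and the Cauchy--Schwarz inequality on each unit interval.
\end{proof}

\begin{lem}\label{lem:test}
Let $\Omega\ge1$, $h\ge1/\Omega$ and $\kappa=\Omega^2h$. There is an entire function $F$ of exponential type $\Omega$, non-negative on $\R$ and symmetric about $-h$, such that $F(0)=1$ and, with an absolute constant $C$,
\begin{align*}
F(x)&\le C(1+\kappa x)^{-2}&&(x\ge0),\\
1\le F(x)&\le e^{\sqrt{2\kappa|x|}}&&(-2h\le x\le0),
\end{align*}
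and $\|F\|_1\le Ce^{2\Omega h}$.
\end{lem}

\begin{proof}
Take $F(x)=(\sin\sqrt z/\sqrt z)^4$ with $z=\Omega^2x(x+2h)/16$. For $x\ge0$ we have $z\ge\kappa x/8$ and $F\le\min(1,z^{-2})$. On $[-2h,0]$ we have $z\le0$, so that
$$1\le F(x)\le e^{4\sqrt{|z|}}=e^{\Omega\sqrt{|x|(2h-|x|)}}\le\min\left(e^{\sqrt{2\kappa|x|}},e^{\Omega h}\right).$$
Finally, $\|F\|_1\le2he^{\Omega h}+C/\kappa\le Ce^{2\Omega h}$.
\end{proof}

We also use Bernstein's inequality (\cite[Chapter 11]{B54}): if $f$ is entire of exponential type at most $\Omega$ and integrable on $\R$, then $\|f'\|_1\le\Omega\|f\|_1$. By Taylor's formula, it implies $\|f(\cdot+it)\|_1\le e^{\Omega|t|}\|f\|_1$. It also shows that $w=\sum_{k\ge0}(-s/2)^kf^{(2k)}/k!$ converges in $L^1$. Taking Fourier transforms, we get
\begin{equation}\label{eq:backward}
T_sw=f,\qquad\|w\|_1\le e^{s\Omega^2/2}\|f\|_1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:boundaries}]
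We first deal with $\tm_{RB}$. Clearly $\Risk(\tm_{RB})\le\Risk(Y_1)\le m/n_1$. On $\{N=m\}$ we have $\tm_{RB}\in\overline{I_1}$. For a fixed $\mu\notin\overline{I_1}$, the probability $\PP_\mu[N=m]$ is positive and does not depend on $m$. Hence $\Risk(\tm_{RB})\ge cm$.

From now on $\Lambda$ is large, so that $m\ge2n_J$ and $s_J=\sigma_J\ge1/(2n_J)$.

\emph{The lower bound.} After translation and reflection, the interior of $I_J$ is $(-D,0)$, with $0<D\le\infty$. Put $\eta=s_{J-1}/8$, where $s_0=1$, and
$$\Omega^2=\tfrac1{10}\log\Lambda,\qquad h=\begin{cases}D/4&\text{if }D<\infty,\\ \eta\Omega&\text{if }D=\infty.\end{cases}$$
Then $1/\Omega\le h\le\eta\Omega$, and $\kappa=\Omega^2h$ is a constant multiple of $(\log\Lambda)^\gamma$. With $F$ from Lemma~\ref{lem:test}, put $f(x)=e^{2i\Omega x}F(x)$, which has type at most $3\Omega$. By (\ref{eq:backward}), $f=T_{1/n_J}w$, where
$$\|w\|_1\le Ce^{9\Omega^2/2+2\eta\Omega^2}\le C\Lambda^{1/2}.$$
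We apply Lemma~\ref{lem:dual} with this $w$.

The oscillating factor makes the earlier analyses negligible. For $j<J$ we have $f_j=T_sf$ with $s\ge8\eta$. Shifting the line of integration gives
$$T_sf(x)=\int f(u+it)\,\phi_s(x-u-it)\,du\qquad(t>0).$$
Here $\|f(\cdot+it)\|_1\le e^{-\Omega t}\|F\|_1$ and $\|\phi_s(\cdot-it)\|_1=e^{t^2/(2s)}$. With $t=s\Omega$ we obtain
$$\|f_j\|_1\le e^{-s\Omega^2/2}\|F\|_1\le Ce^{-2\eta\Omega^2}.$$
Since $\|f_j'\|_1\le3\Omega\|f_j\|_1$, both $\|f_j'\|_1$ and $[f_j]$ are $O(\Lambda^{-c})$.

For $j=J$, Lemma~\ref{lem:test} and the symmetry of $F$ give $|f(x)|\le C(1+\kappa|x|)^{-2}$ outside $(-D,0)$. Thus $[\sqrt{p_J}f]\le C\kappa^{-1/2}$, by (\ref{eq:amalgam}). The function $v_J$ is fixed and positive, and has a bounded derivative. Integration by parts gives, as $\Lambda\to\infty$,
$$\int p_Jf'=-v_J(0)+v_J(-D)f(-D)-\int_{\R\setminus I_J}v_J'f=-v_J(0)+o(1),$$
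the middle term being absent if $D=\infty$.

Lemma~\ref{lem:dual} now yields $c\le CA(\kappa^{-1/2}+\Lambda^{-c})+o(1)$, whence $A^2\ge c\kappa$. The lower bound follows from (\ref{eq:meanrisk}) and (\ref{eq:triangle}).

\emph{The upper bound.} It suffices to find statistics $W$ and $W^*$ such that, for all $\mu$,
\begin{equation}\label{eq:goal}
\E_\mu[W+W^*]=b(\mu),\quad\|W\|^2\le C(\log\Lambda)^\gamma,\quad\E_\mu[(W^*)^2]\le\frac1{n_1\Lambda^2}.
\end{equation}
Indeed, if $\Lambda=\sqrt{m/n_1}$, then $\|W^*\|\le1$ and we use the unbiased estimator $\hm-W-W^*$. If $\Lambda=1/\varepsilon$, we use $\hm-W$, for which $B\le\varepsilon$.

Fix $\lambda$, independent of $m$, with $\lambda\ge32/s_j$ for all $j\le J$. For $j\le J$ we have
\begin{equation}\label{eq:v}
v_{j+1}(y)\ge c\,e^{-2y^2/(3s_j)},\qquad(v_{j+1}')^2\le v_{j+1}/s_j .
\end{equation}
The first inequality holds because $(1-\psi_j)v_j\ge c$ on a fixed compact interval and $(y-x)^2\le\frac43y^2+4x^2$. The second follows by differentiating the convolution and using the Cauchy--Schwarz inequality.

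Here is the basic step. Given $j\le J$, a degree $k$, and a measure $\nu$ as in Lemma~\ref{lem:sweep} for $I=I_j$, take $g$ from that lemma and put
$$W'=1_{\{N=n_j\}}\frac{g(Y_j)}{v_j(Y_j)},\qquad W''=1_{\{N>n_j\}}\frac{T_{s_j}(\nu-g)(Y_{j+1})}{v_{j+1}(Y_{j+1})} .$$
Both are observable. By (\ref{eq:law}), (\ref{eq:v}) and Lemma~\ref{lem:sweep},
\begin{equation}\label{eq:step}
\begin{gathered}
\E_\mu[W'+W'']=T_{1/n_j}\nu(\mu),\\
\|W'\|\le CM_k(\nu),\qquad\E_\mu[(W'')^2]\le C4^{-k}M_k(\nu)^2 .
\end{gathered}
\end{equation}

Let $\nu_j=\sigma_jv_j\,d\psi_j$, a signed measure on $\partial I_j$ of total variation at most $2$. Put
$$W_0=\sum_{j=1}^J\sigma_j1_{\{N=n_j\}}\frac{v_j'(Y_j)}{v_j(Y_j)} .$$
By (\ref{eq:v}), $\|W_0\|\le C$. By Lemma~\ref{lem:bias} and the product rule,
$$b(\mu)=\E_\mu[W_0]+\sum_{j=1}^JT_{1/n_j}\nu_j(\mu).$$
Put $k=\lceil2\log\Lambda\rceil$, so that $k^{3/2}4^{-k}=o(\Lambda^{-2})$.

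Suppose that $I_J$ is a half-line. Apply the basic step with degree $k$ to each $\nu_j$, obtaining $W_j'$ and $W_j''$. Lemma~\ref{lem:poly} gives $M_k(\nu_j)^2\le Ck^{3/2}$. So $W=W_0+\sum_jW_j'$ and $W^*=\sum_jW_j''$ satisfy (\ref{eq:goal}).

Suppose that $I_J$ is bounded. For $j<J$, apply the basic step to $\nu_j$ with the smaller degree $k'=\lceil k^{2/3}\rceil$. Then $\|W_j'\|^2\le Ck$, and $Z=\sum_{j<J}W_j''$ satisfies $\E_\mu[Z^2]\le Ck4^{-k'}$. In particular, $\|Z1_{\{N<m\}}\|\le C$. The variable $Z1_{\{N=m\}}$ is a function of $Y_1,\ldots,Y_J$. Hence
$$\omega(y)=\E[Z1_{\{N=m\}}\mid Y_J=y]$$
does not depend on $\mu$, and $\E_\mu[Z;N=m]=T_{1/n_J}\omega(\mu)$. As $\omega$ vanishes outside the bounded interval $I_J$, we have $\int|\omega|\le C\,\E_0|Z|\le C\sqrt k\,2^{-k'}$. By Lemma~\ref{lem:poly},
$$M_k(\nu_J+\omega)\le C\sqrt k+Ce^{C\sqrt k}\sqrt k\,2^{-k'}\le C\sqrt k .$$
Apply the basic step with $j=J$ and degree $k$ to $\nu_J+\omega$, obtaining $W_J'$ and $W_J''$. Then $W=W_0+\sum_{j\le J}W_j'+Z1_{\{N<m\}}$ and $W^*=W_J''$ satisfy (\ref{eq:goal}).
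\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onelook}]
We rescale so that $n=1$, and write $\psi=\psi_1$.

(b) Suppose that (\ref{eq:fisher}) holds. As $\psi'=0$ almost everywhere on $\{\psi=0\}$, Lemma~\ref{lem:bias} shows that
\begin{equation}\label{eq:score}
\tm=\hm-\sigma_11_{\{N=1\}}\,\psi'(Y_1)/\psi(Y_1)
\end{equation}
is unbiased. Moreover, $\|\tm-\hm\|^2\le\sup_\mu T_1(\psi'^2/\psi)(\mu)<\infty$, and this bound does not involve $m$.

Conversely, take unbiased estimators with bounded risk as $m\to\infty$. By (\ref{eq:local}), the corresponding functions $\sqrt\psi\,a_1$ are bounded in $L^2[x,x+1]$, uniformly in $x$ and $m$. A subsequence converges weakly on every compact interval to a function $g$ obeying the same bound. Passing to the limit in (\ref{eq:constraint}) gives $T_1(\psi'+\sqrt\psi\,g)=0$, where $\psi'$ is the distributional derivative. Since $T_1$ is injective on tempered distributions, $\psi'=-\sqrt\psi\,g$. This gives local absolute continuity and (\ref{eq:fisher}).

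(a) Let $\beta'$ denote the rescaled slope, that is, $\beta/\sqrt n$ in the original units. If $\beta'=0$, then $\hm$ is unbiased and $1\le U(\varepsilon)\le2$. If $0<\beta'<\infty$, a translation reduces to $\psi(y)=\Phi(\beta'y)$.

For finite $\beta'$, we have $\int\psi'^2/\psi=C\beta'$, so (\ref{eq:score}) gives $U(\varepsilon)\le C(1+\beta')$. For $\beta'=\infty$, we have
\begin{equation}\label{eq:det}
U(\varepsilon)\le C\left(1+(\log\Lambda)^{3/2}\right).
\end{equation}
Indeed, this is Theorem~\ref{thm:boundaries} if $\Lambda\ge\Lambda_0$. If $\sqrt m<\Lambda_0$, use the estimator $Y_1$. If $\sqrt m\ge\Lambda_0>1/\varepsilon$, use $U(\varepsilon)\le U(1/\Lambda_0)$.

Given $\xi_1$, the probit rule is the deterministic rule with cut-off $\Phi^{-1}(\xi_1)/\beta'$. Translate the estimator behind (\ref{eq:det}) to this cut-off, and take its conditional expectation given the observed data. The result does not depend on $\mu$, and obeys the same bounds on bias and risk. So (\ref{eq:det}) holds for all $\beta'$, which completes the upper bound.

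For the lower bound, put $\kappa=\min(\beta',(\frac1{10}\log\Lambda)^{3/2})$. As $U(\varepsilon)\ge1$, we may assume that $\kappa$, and hence $\Lambda$, exceeds a large absolute constant. Take $F$ from Lemma~\ref{lem:test} with $\Omega=h=\kappa^{1/3}$. By (\ref{eq:backward}), $F=T_1w$ with $\|w\|_1\le Ce^{5\Omega^2/2}\le C\Lambda^{1/4}$.

Since $F\ge0$, and $F\ge1$ on $[-2h,0]$, we have $-\int\psi F'=\int F\,d\psi\ge\frac12-\Phi(-2)$. For $x<0$, the inequality $\kappa\le\beta'$ gives
$$\sqrt{\psi(x)}\,F(x)\le Ce^{-\kappa^2x^2/4+\sqrt{2\kappa|x|}}\le C(1+\kappa|x|)^{-2}.$$
The last bound also holds for $x\ge0$. Lemma~\ref{lem:dual} and (\ref{eq:amalgam}) yield
$$c\le CA\kappa^{-1/2}+C(A+1)\Lambda^{-3/4}.$$
Thus $A^2\ge c\kappa$, and (\ref{eq:triangle}) finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}\label{appB}

We rescale so that $n=1$. Put $\tau=\inf\{k\ge1:K_k>0\}$, and $H=K_\tau$ on $\{\tau<\infty\}$. Then $N=\min(\tau,R)$. On $\{\tau<\infty\}$, the likelihood ratio of $\PP_\mu$ to $\PP_0$ for the data up to time $\tau$ is
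\begin{equation}\label{eq:lr}
e^{\mu H-\mu^2\tau/2}.
\end{equation}
In particular, $\PP_\mu[\tau=k]\le\PP_{|\mu|}[\tau=k]$. Note also that $\tau$ is stochastically decreasing in $\mu$.

We use two classical facts about symmetric continuous random walks, due to Sparre Andersen (see \cite[Chapter XII]{F71}). First, $\PP_0[\tau>k]=\binom{2k}k4^{-k}$, whence
\begin{equation}\label{eq:SA}
\PP_0[\tau\ge k]\le k^{-1/2},\qquad\PP_0[\tau=k]\le Ck^{-3/2}.
\end{equation}
Second, exactly one cyclic shift of a bridge stays below zero, whence $v_k(0)=1/k$. Furthermore,
\begin{equation}\label{eq:vk}
v_k(y)=\PP\left[y+Y_j-Y_k\le0\text{ for all }j<k\right].
\end{equation}
So $v_k$ is non-increasing. It is also log-concave, because marginals of log-concave functions are log-concave (\cite{P73}).

\begin{lem}\label{lem:walk}
{\rm(i)} For $\mu\le1$ and all $k$, $\E_\mu[e^{2H}\mid\tau=k]\le C$.

{\rm(ii)} For $0<\mu\le1$,
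$$\PP_\mu[\tau\ge R]\le R^{-1/2},\qquad c\mu\le\PP_{-\mu}[\tau\ge R]\le C\mu+R^{-1/2}.$$

{\rm(iii)} For all $\mu$,
\begin{gather*}
\E_\mu[\tau(Y_\tau-\mu)^2;\tau<R]\le2,\qquad\E_\mu[\tau;\tau<R]\le2\sqrt R,\\
\E_\mu[\,|H-\mu\tau|\,;\tau<R]\le C .
\end{gather*}
\end{lem}

\begin{proof}
(i) Given $\tau=k$ and $K_{k-1}$, the variable $H$ is normal with variance $1$ and mean $\mu+K_{k-1}\le1$, conditioned to be positive. This law is stochastically increasing in the mean.

(ii) The first inequality follows from (\ref{eq:SA}). Under $\PP_{-\mu}$, the sequence $e^{2\mu K_k}$ is a martingale. Conditioning on $K_1\le-1$ and using the maximal inequality gives $\PP_{-\mu}[\tau=\infty]\ge\Phi(-1)(1-e^{-2\mu})$. Finally, by (\ref{eq:lr}) and (i),
$$\PP_{-\mu}[\tau<R]=\E_\mu[e^{-2\mu H};\tau<R]\ge1-R^{-1/2}-C\mu .$$

(iii) For $k<R$ we have $p_k=v_k1_{(0,\infty)}$, so $p_k(2y)\le p_k(y)$. A change of variables gives
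$$\E_\mu\left[e^{3k(Y_k-\mu)^2/8};\tau=k\right]=2\int p_k(2y)\,\phi_{1/k}(y-\mu/2)\,dy\le2\,\PP_{\mu/2}[\tau=k].$$
Summing over $k$ and using $x\le e^{3x/8}$ proves the first bound. The second follows from $\E_\mu[\tau;\tau<R]\le\E_0[\min(\tau,R)]$ and (\ref{eq:SA}). For $|\mu|\le1$, the third follows from (i) and Wald's identity $|\mu|\E_{|\mu|}[\tau]=\E_{|\mu|}[H]$, which is needed only for $\mu\ne0$. For $|\mu|>1$, the first bound and the Cauchy--Schwarz inequality give the bound $(2\E_1[\tau])^{1/2}$.
\end{proof}

\begin{lem}\label{lem:early}
For integers $2\le\ell\le R$ and $d\ge1$, there are statistics $W$ and $W^*$ such that, for all $\mu$,
\begin{gather*}
\E_\mu[W+W^*]=\E_\mu[Y_{\min(\tau,\ell)}]-\mu,\\
\|W\|^2\le C\sqrt\ell\,d^{3/2},\qquad\E_\mu[(W^*)^2]\le C\ell^2d^{3/2}4^{-d}.
\end{gather*}
\end{lem}

\begin{proof}
Put $V_k(t)=v_k(t/k)$ and $\theta_k=k/(k+1)$. Given $K_{k+1}=t$, the law of $K_k$ is $N(\theta_kt,\theta_k)$. Hence
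\begin{equation}\label{eq:V}
V_{k+1}(t)=\int_{-\infty}^0V_k(u)\,\phi_{\theta_k}(u-\theta_kt)\,du\ge\frac{\Phi(-\sqrt{\theta_k}\,t)}k\ge\frac ck\,e^{-2\theta_kt^2/3}.
\end{equation}
In particular $V_k(1)\ge cV_k(0)$. Log-concavity then gives $V_k(u)\le k^{-1}e^{C|u|}$ for $u\le0$. Differentiating (\ref{eq:V}) and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:Vinfo}
\int_0^\infty\frac{(V_{k+1}')^2}{V_{k+1}}\le\int_0^\infty\!\!\int_{-\infty}^0V_k(u)(u-\theta_kt)^2\phi_{\theta_k}(u-\theta_kt)\,du\,dt\le\frac Ck .
\end{equation}

By Lemma~\ref{lem:bias}, applied to the trial truncated at $\ell$, the bias of $Y_{\min(\tau,\ell)}$ is
\begin{equation}\label{eq:truncbias}
\sum_{k<\ell}\left(1-\frac k\ell\right)\left(\int_0^\infty V_k'(t)\,\phi_k(t-k\mu)\,dt+\frac{\phi_k(k\mu)}k\right).
\end{equation}
Take $g$ from Lemma~\ref{lem:sweep}, with $I=(-\infty,0]$, $\nu=\delta_0$, $\lambda=64$ and degree $d$. Put $\rho_k(t)=T_{\theta_k}(\delta_0-g)(\theta_kt)$. By Lemmas~\ref{lem:poly} and~\ref{lem:sweep},
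$$\int g^2e^{64t^2}dt\le Cd^{3/2},\qquad\rho_k(t)^2\le Cd^{3/2}4^{-d}e^{-2\theta_kt^2/3}.$$
Define
\begin{align*}
W&=\sum_{k<\ell}\left(1-\frac k\ell\right)1_{\{\tau=k\}}\frac{V_k'(K_k)+g(K_k)/k}{V_k(K_k)},\\
W^*&=\sum_{k<\ell}\left(1-\frac k\ell\right)1_{\{\tau>k\}}\frac{\rho_k(K_{k+1})}{kV_{k+1}(K_{k+1})}.
\end{align*}
The conditional law of $K_k$ given $K_{k+1}$ shows that
$$\E_\mu[\rho_k(K_{k+1})]=\int\phi_k(t-k\mu)\,d(\delta_0-g)(t).$$
So $\E_\mu[W+W^*]$ equals (\ref{eq:truncbias}). The density of $K_k$ is at most $k^{-1/2}$, and the events $\{\tau=k\}$ are disjoint. By (\ref{eq:V}) and (\ref{eq:Vinfo}),
$$\|W\|^2\le C\sum_{k<\ell}k\cdot k^{-1/2}\cdot\frac{d^{3/2}}k\le C\sqrt\ell\,d^{3/2}.$$
By (\ref{eq:V}), each summand of $W^*$ has second moment at most $Cd^{3/2}4^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Lemma~\ref{lem:walk}(iii) and $\E_\mu[R(Y_R-\mu)^2]=1$ give $\Risk(\hm)\le3$. From now on $\Lambda$ is large. Recall that $R\ge\Lambda^2$ and $\varepsilon\le1/\Lambda$.

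\emph{The lower bound.} Let $B(\tm)\le\varepsilon$ and $r=\Risk(\tm)<\infty$. For $0<t\le1$, put $q(t)=\PP_t[\tau\ge R]+\PP_{-t}[\tau\ge R]$ and
$$G(t)=\frac{\E_t[\tm;\tau<R]-\E_{-t}[\tm;\tau<R]}{2t}.$$
We show that the bias constraint forces $G$ to decrease linearly, while a small risk forces it to be nearly constant.

For $\Lambda^{-1/2}\le t\le1$, Lemma~\ref{lem:walk}(ii) gives $ct\le q(t)\le Ct$. By the Cauchy--Schwarz inequality on $\{N=R\}$, we have, for every $\mu$,
$$\left|\E_\mu[\tm;\tau<R]-\mu\,\PP_\mu[\tau<R]\right|\le\varepsilon+\sqrt{r\,\PP_\mu[\tau\ge R]/R}.$$
Consequently,
$$\left|G(t)-1+\frac{q(t)}2\right|\le\frac{1+C\sqrt{rt}}{\Lambda t}\qquad(\Lambda^{-1/2}\le t\le1).$$
Put $t_0=\Lambda^{-1/2}$ and $t_1=C_1t_0$, with $C_1$ an absolute constant so large that $q(t_1)-q(t_0)\ge6t_0$. Then
\begin{equation}\label{eq:Glower}
G(t_0)-G(t_1)\ge t_0-C\sqrt r\,t_0^{3/2}.
\end{equation}

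On the other hand, (\ref{eq:lr}) gives
$$G(t)=\E_0\left[\tm\,e^{-t^2\tau/2}\,\frac{\sinh(tH)}t;\tau<R\right],$$
and, for $0<t\le1$,
$$\left|e^{-t^2\tau/2}\,\frac{\sinh(tH)}t-H\right|\le2e^H\min(1,t^2\tau).$$
We have $\E_0[\tau\tm^2;\tau<R]\le r$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:walk}(i) and (\ref{eq:SA}) therefore yield
$$|G(t_0)-G(t_1)|^2\le Cr\sum_{k\ge1}k^{-5/2}\min(1,t_0^2k)^2\le Crt_0^3 .$$
Together with (\ref{eq:Glower}), this gives $r\ge c/t_0=c\sqrt\Lambda$.

\emph{The upper bound.} Put $\ell=\lceil C_2\Lambda\rceil$ and $d=\lceil4\log\Lambda\rceil$, with $C_2\ge1$ an absolute constant chosen below. For large $\Lambda$ we have $\ell<R$, and the statistics of Lemma~\ref{lem:early} satisfy
$$\|W\|^2\le C\sqrt\Lambda\,(\log\Lambda)^{3/2},\qquad\E_\mu[(W^*)^2]\le(2\Lambda)^{-2}.$$

Suppose first that $\Lambda=1/\varepsilon$. Telescoping and optional stopping give
\begin{align*}
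\E_\mu[\hm-Y_{\min(\tau,\ell)}]&=-\sum_{k=\ell}^{R-1}\frac{\E_\mu[K_k-k\mu;\tau>k]}{k(k+1)}\\
&=\sum_{k=\ell}^{R-1}\frac{\E_\mu[H-\mu\tau;\tau\le k]}{k(k+1)} .
\end{align*}
By Lemma~\ref{lem:walk}(iii), this is at most $C/\ell$ in absolute value. Choose $C_2$ so that $C/\ell\le1/(2\Lambda)$. Then $B(\hm-W)\le\varepsilon$, and $\hm-W$ has the required risk.

Suppose now that $\Lambda=\sqrt R$, and write $L=\log R$. Put
$$\Delta=\E[Y_{\min(\tau,\ell)}-\hm\mid N,\hm].$$
The estimator $\hm+\Delta-W-W^*$ is unbiased, and $\|W^*\|\le1/2$. It remains to show that $\|\Delta\|^2\le CR^{1/4}L^{3/2}$.

We have $\Delta=0$ on $\{N\le\ell\}$. For $k>\ell$, let $\Delta_k(y)$ be its value on $\{N=k,Y_k=y\}$. This is the mean of the centered normal variable $Y_\ell-Y_k$, of variance at most $1/\ell$, given an event of probability $p_k(y)$. Jensen's inequality gives $e^{t\Delta_k}\le e^{t^2/(2\ell)}/p_k$ for all real $t$. Optimizing over $t$, we obtain
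\begin{equation}\label{eq:entropy}
p_k\Delta_k^2\le\frac2\ell\,p_k\log\frac1{p_k}\le\frac2\ell\left(2Lp_k+R^{-2}\right).
\end{equation}
By Lemma~\ref{lem:walk}(iii), it follows that $\E_\mu[N\Delta^2;N<R]\le CL\sqrt R/\ell\le CL$.

For $k=R$, write $v=v_R=p_R$ and $y_0=\sqrt{L/\ell}\ge R^{-1/2}$. Monotonicity of $v$ and Lemma~\ref{lem:walk}(ii) give
\begin{equation}\label{eq:vupper}
v(y)\le2\,\PP_y[\tau\ge R]\le C|y|\qquad(y\le-y_0).
\end{equation}
If $y\ge-y_0$, then $v(y)\le Cy_0$, and (\ref{eq:entropy}) yields $v(y)\Delta_R(y)^2\le Cy_0^3$.

Let $y<-y_0$. Exponential tilting by $t(Y_\ell-Y_R)$, with $t>0$, shifts each $Y_j-Y_R$ by an amount in $[0,t/\ell]$. So the tilted probability of the event in (\ref{eq:vk}), with $k=R$, lies between $v(y+t/\ell)$ and $v(y)$. Its derivative at $t=0$ is $v(y)\Delta_R(y)$. By log-concavity and $v(0)=1/R$, we conclude that
$$|\Delta_R(y)|\le\frac{|v'(y)|}{\ell\,v(y)}\le\frac{\log(v(y)/v(0))}{\ell\,|y|}\le\frac{y_0^2}{|y|}.$$
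By (\ref{eq:vupper}), again $v(y)\Delta_R(y)^2\le Cy_0^3$. Hence
$$\E_\mu[N\Delta^2;N=R]\le CRy_0^3\le CR^{1/4}L^{3/2},$$
which completes the proof.
\end{proof}

\begin{thebibliography}{BIM18b}

\bibitem[B49]{B49} E.~W. Barankin, Locally best unbiased estimates, \emph{Ann. Math. Statist.} 20 (1949).

\bibitem[BIM18]{BIM18} B.~Berckmoes, A.~Ivanova and G.~Molenberghs, On the sample mean after a group sequential trial, arXiv:1706.01291.

\bibitem[BIM18b]{BIM18b} B.~Berckmoes, A.~Ivanova and G.~Molenberghs, Conditional bias reduction can be dangerous: a key example from sequential analysis, preprint (2018).

\bibitem[BIM20]{BIM20} B.~Berckmoes, A.~Ivanova and G.~Molenberghs, On asymptotic normality in estimation after a group sequential trial, arXiv:1805.03825.

\bibitem[BM16]{BM16} B.~Berckmoes and G.~Molenberghs, On the asymptotic normality and the construction of confidence intervals for estimators after sampling with probabilistic and deterministic stopping rules, arXiv:1608.02801.

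\bibitem[B54]{B54} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem[DS89]{DS89} H.~Doss and J.~Sethuraman, The price of bias reduction when there is no unbiased estimate, \emph{Ann. Statist.} 17 (1989).

\bibitem[EF90]{EF90} S.~S. Emerson and T.~R. Fleming, Parameter estimation following group sequential hypothesis testing, \emph{Biometrika} 77 (1990).

\bibitem[F71]{F71} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition, Wiley, 1971.

\bibitem[KG20]{KG20} A.~Kirichenko and P.~Gr\"unwald, Minimax rates without the fixed sample size assumption, arXiv:2006.11170.

\bibitem[LH99]{LH99} A.~Liu and W.~J. Hall, Unbiased estimation following a group sequential test, \emph{Biometrika} 86 (1999).

\bibitem[MKA14]{MKA14} G.~Molenberghs, M.~G. Kenward, M.~Aerts, G.~Verbeke, A.~A. Tsiatis, M.~Davidian and D.~Rizopoulos, On random sample size, ignorability, ancillarity, completeness, separability, and degeneracy: sequential trials, random sample sizes, and missing data, \emph{Stat. Methods Med. Res.} 23 (2014).

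\bibitem[N86]{N86} P.~Nevai, G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study, \emph{J. Approx. Theory} 48 (1986).

\bibitem[P73]{P73} A.~Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem[RCD23]{RCD23} D.~S. Robertson et al., Point estimation for adaptive trial designs I: a methodological review, arXiv:2105.08836.

\bibitem[SRR21]{SRR21} J.~Shin, A.~Ramdas and A.~Rinaldo, On the bias, risk, and consistency of sample means in multi-armed bandits, \emph{SIAM J. Math. Data Sci.} 3 (2021).

\bibitem[TF22]{TF22} S.~Tarima and N.~Flournoy, The cost of sequential adaptation and the lower bound for mean squared error, arXiv:2209.02436.

\bibitem[W86]{W86} J.~Whitehead, On the bias of maximum likelihood estimation following a sequential test, \emph{Biometrika} 73 (1986).

\end{thebibliography}

\end{document}
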